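# Sparse Recovery and Target Counting for Arbitrary Sensing Matrices under Slight Known Fading

Claude

*Autonomous unpublished manuscript*

***Abstract*—We show that a little fading makes sparse recovery tractable for every sensing matrix. Take any $M\times N$ matrix and multiply each entry by an independent factor $1+\varepsilon g$, with $g$ standard Gaussian and $0<\varepsilon\le1$. The resulting matrix $A$ is known to the decoder and measures a fixed $k$-sparse signal $s$ in standard Gaussian noise. If the entries of $s$ and of the original matrix are bounded by $B$, we estimate $As$ with expected squared error $O(k\varepsilon^{-2}\log^4(2MNB))$, in time polynomial in $M,N,B,1/\varepsilon$. No restricted isometry or eigenvalue condition is needed. The same algorithm counts targets. For known fading with bounded density, we prove that exact counting of each fixed sparse configuration is governed by a Hall-type condition: every small set of cells must be heard by proportionally many sensors. The necessary and sufficient proportions differ by a factor polynomial in the density bound and $\log(2MNB)$.**

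Keywords: sensor networks, target counting, compressive sensing, smoothed analysis

## I. Introduction

A sensor network that counts and locates targets must separate signals that overlap at the sensors. Zhang et al. [1] cast this task as sparse recovery. Each entry of their sensing matrix is a path loss multiplied by a random fading coefficient, and they asked how few sensors allow an efficient decoder to succeed.

In this paper, we study that question for every placement of the sensors and every path-loss law. The usual route, through the Restricted Isometry Property (RIP), is closed. Two cells heard by one and the same sensor, and by no other, have parallel columns whatever the fading. A strong line-of-sight component can make all columns nearly parallel. Without any fading, we would face sparse regression with a worst-case matrix, for which no efficient near-optimal algorithm is known.

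We prove that slight fading removes this computational obstacle, although it leaves the matrix badly conditioned. Throughout, the decoder knows the faded matrix, the noise is Gaussian, and the signal is fixed independently of the fading. With $L$ a logarithm of the problem size and dynamic range, our contributions are these:

- For any matrix under a relative Gaussian perturbation of size $\varepsilon$, we obtain expected prediction error $O(kL^4/\varepsilon^2)$, in time polynomial in the size, the range and $1/\varepsilon$ (Corollary 5.3). The support and the coefficients are arbitrary. This is minimax optimal up to $\varepsilon^{-2}$ and logarithms.
- We prove a corresponding bound for all fading that is smooth in the sense of Definition 3.1. We also obtain a sparse estimate with the same bound on its truncated error (Theorem 5.2).
- Under smooth fading, we characterize the deployments that permit exact counting with probability $0.9$, up to a factor polynomial in $L$ and the smoothness parameter (Theorems 5.4 and 5.5). For bounded counts, the decoder runs in nearly linear time and does not need $k$.
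- For power-law path loss, we determine the required number of sensors up to such a factor (Corollary 6.1).

Section II reviews earlier work and Section III collects the tools. Section IV sets up the problem. Section V gives the algorithm and the proofs, Section VI works out examples, and Section VII concludes.

## II. Related Work

**Target counting by compressive sensing.** Sparse models of target positions appear in [2], [3]. Zhang et al. [1] argued for RIP under Rayleigh fading by averaging over random sensor positions. They analyzed a greedy decoder without noise, assuming an RIP constant below $1/k$. We generalize their model and use neither result.

**Sparse regression with ill-conditioned matrices.** Exhaustive search attains squared prediction error $O(k\log(eN/k))$, which is the minimax order [4]. The Lasso comes close under a restricted eigenvalue condition [5]. There are conditional hardness results for worst-case matrices [6], [7]. Efficient algorithms are known when reweighting the rows restores RIP [8], when the rows are i.i.d. Gaussian with few latent factors [9], and when the columns outside a well-conditioned support are randomly rotated [10]. Chandrasekaran, Meka and Stavropoulos [11] allow an arbitrary matrix. They need a uniformly random support, and their number of measurements is a higher power of $k$.

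**Smoothed analysis.** Spielman and Teng introduced this framework [12], and zero-preserving perturbations are studied in [13]. Smoothed analyses of sparse recovery [14], [15] use additive perturbations, which restore a null space or eigenvalue condition. Relative perturbations keep every zero and the order of magnitude of every entry, so they restore neither. We know of no earlier near-optimal guarantee for this model.

**Origins of the method.** We use the multiplicative update and second-order analysis of [16], with the mixing step of [17]. Absorbing a second-order term to obtain fast rates is the idea behind [18]. Sparse priors for exponential weights appear in [19], anti-concentration replaces RIP in [20], and our centering is the skipped mean of robust statistics [21]. Our contribution is the choice of a scale for each sensor, together with two bets whose combined gain is nonnegative in expectation for every signal (Lemma 5.1).

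## III. Fundamentals of Smooth Fading

Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line. Put
$$f(x)=\min\{x^2,1\},\qquad \psi(x)=x\,\mathbf 1\{|x|\le1\},\qquad g(x)=\frac{x}{\max\{1,x^2\}}.$$
Then $\psi^2\le f$, $f(x+x')\le2f(x)+2f(x')$, and $f(\lambda x)\le\lambda^2f(x)$ for $\lambda\ge1$.

*Definition 3.1:* A random matrix $A=(a_{ij})$ is **$\kappa$-smooth with envelope** $\sigma=(\sigma_{ij})$ if $a_{ij}=\sigma_{ij}\xi_{ij}$, where:

- the $\sigma_{ij}\ge0$ are deterministic;
- the rows $\xi_i\in[-1,1]^N$ are independent;
- for each unit vector $v$, the variable $\xi_i\cdot v$ has density at most $\kappa$.

The envelope and the means of the $\xi_{ij}$ are unrestricted, and entries of one row may be dependent.

We use two published facts. First, if independent real variables have densities at most $K$, then any linear combination of them with a unit coefficient vector has density at most $\sqrt2K$ [22]. Independent $\xi_{ij}\in[-1,1]$ with densities at most $K$ therefore give a $\sqrt2K$-smooth matrix.

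Second, a convex function of a sample sum has no larger mean under sampling without replacement than with replacement [23, Theorem 4]. Let $h_1,\dots,h_M\in[0,1]$, and let $R$ be a uniformly random set of indices of a fixed size at least $M/2$. Since $e^{-h}\le1-h/2$ on $[0,1]$,
$$\mathbb E\exp\Big(-\sum_{i\in R}h_i\Big)\le\exp\Big(-\frac14\sum_{i=1}^Mh_i\Big).\tag{1}$$

## IV. Problem Formulation

### A. The Counting and Estimation Problems

The monitored area has $N$ cells, and $M$ sensors report
$$y=As+w,\qquad w\sim\mathcal N(0,I_M),\tag{2}$$
with $w$ independent of $A$. The vector $s$ is fixed and has at most $k$ nonzero entries, where $1\le k\le N$. In the *counting problem*, $s_j\in\{0,\dots,m\}$ is the number of targets in cell $j$, and we must find $s$ exactly. In the *estimation problem*, $s$ is real.

Let $B$ be a positive integer that bounds $m$, every $|s_j|$ and every $\sigma_{ij}$. Set
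$$L=\lceil C_0\log(2MNB)\rceil,$$
where $C_0$ is a sufficiently large absolute constant. Our standing assumption is that $A$ is $\kappa$-smooth and that the decoder knows $A,\sigma,\kappa,B$. We take $\kappa\ge L$, increasing $\kappa$ if necessary.

Write $a_i$ for row $i$ of $A$, and define
$$\tau_i(v)=\Big(\sum_j\sigma_{ij}^2v_j^2\Big)^{1/2},\qquad H_\lambda(U)=\sum_{i=1}^M\min\Big\{1,\sum_{j\in U}\frac{\sigma_{ij}^2}{\lambda^2}\Big\}.$$
Thus $H_\lambda(U)$ counts the sensors that hear the set of cells $U$ at level $\lambda$, with fractional credit for weaker reception. Note that $H_\kappa\ge H_1/\kappa^2$.

### B. Is Gaussian Fading Smooth?

It is, after conditioning on the leading digits of the entries. The envelope can then be read from $A$, so the decoder needs neither the means nor the variances.

*Theorem 4.1:* Let $a_{ij}\sim\mathcal N(\bar a_{ij},\varsigma_{ij}^2)$ be independent, with $|\bar a_{ij}|\le B$ and $\varepsilon|\bar a_{ij}|\le\varsigma_{ij}\le B$ for some $0<\varepsilon\le1$. Let $\sigma_{ij}$ be $|a_{ij}|$ rounded up to an integer power of $1+\varepsilon/L$, with $\sigma_{ij}=0$ if $a_{ij}=0$. Condition on $\sigma$ and on the signs of the entries. Except with probability $2MNe^{-L/2}$, the conditional law of $A$ is $(CL/\varepsilon)$-smooth with envelope $\sigma$, and every $\sigma_{ij}\le4\sqrt LB$.

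*Proof:* Put $\delta=\varepsilon/L$. The conditioning confines each entry to an interval, its bin, and preserves independence. Except with the stated probability, every bin contains a point $a$ with $|a-\bar a|\le\sqrt L\varsigma$, where we drop the indices. This gives the bound on $\sigma$.

For $\varsigma>0$, such a bin has length at most
$$\delta|a|\le\delta\varsigma(1/\varepsilon+\sqrt L)\le2\varsigma/\sqrt L.$$
The Gaussian log-density has slope at most $2\sqrt L/\varsigma$ on the bin, so it varies there by at most $4$. Hence $a_{ij}/\sigma_{ij}$ ranges over an interval of length at least $\delta/2$ and has density at most $2e^4/\delta$. For $\varsigma=0$ the entry vanishes, and we take $\xi_{ij}$ uniform on $[-1,1]$. Now apply [22]. ■

The theorem covers relative perturbations, where $\varsigma_{ij}=\varepsilon|\bar a_{ij}|$. It also covers Rayleigh and Rician fading, if the real and imaginary parts of a reading are treated as two rows.

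## V. Cell-Wise Betting for Target Counting and Positioning

### A. CWB – A Cell-Wise Betting Algorithm

Let $V\subset[-B,B]$ be a set of candidate values, with $0\in V$ and $|V|\le e^{L/2}$. Each cell $j$ keeps a probability distribution $\pi_j$ on $V$. For each sensor, CWB finds a scale $t$ at which these distributions look concentrated, and predicts the reading. Every cell then places two fair bets.

The first bet moves weight in the direction that reduces the residual. It is not enough by itself, because the distributions may be much wider or much narrower than the true error. The second bet corrects this. It moves weight outward after a large residual and inward after a small one.

Fix $\eta=2^{-21}$, $\beta=32\eta^2$ and $\mu=e^{-L/2}$. We have not optimized any constants.

---

**Algorithm 1** CWB$(A,y,\sigma,\kappa,V)$

Start each $\pi_j$ at $(1-\mu)\delta_0+\mu\,\mathrm{Unif}(V)$, where $\delta_0$ is the point mass at $0$. For each sensor $i$, in uniformly random order:

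1. Let $t$ be the first of $4\kappa^2,8\kappa^2,16\kappa^2,\dots$ for which $X=\sum_jX_j\le\kappa^{-2}$, where
$$X_j=\min_{z\in\mathbb R}\ \mathbb E_{\theta\sim\pi_j}f\big(\sigma_{ij}(\theta-z)/t\big).$$
2. Let $z_j\in[-B,B]$ attain this minimum, and put $u_j(\theta)=\sigma_{ij}(\theta-z_j)/t$.
3. Predict $p_i=a_i\cdot z$ and put $\rho=\kappa^2(y_i-p_i)/t$. Let $\chi=1$ if $|\rho|>1$, and $\chi=-1$ otherwise.
4. For all $j$ and $\theta\in V$, set
$$b_j(\theta)=\eta\,g(\rho)\,\xi_{ij}\,\psi(u_j(\theta))+\beta\chi\,\big(f(u_j(\theta))-X_j\big),$$
$$\pi_j(\theta)\leftarrow(1-\mu)\,\pi_j(\theta)\,(1+b_j(\theta))+\mu/|V|.$$

Let $\pi^\ell$ be the product distribution after $\ell$ sensors, and let $n=\lceil M/2\rceil$. The outputs are:

- *Counts:* $s_j^*$ is the value of largest weight under $\pi_j^n$.
- *Denoised readings:* $\hat y_i$ is the point of $[y_i-\sqrt L,\,y_i+\sqrt L]$ nearest to $p_i$.
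- *Sparse estimate:* $\hat s$ is the average of $r=\lceil\kappa^2\rceil$ independent samples from $\pi^T$, with $T$ uniform on $\{0,\dots,n-1\}$.

---

Here $\xi_{ij}=a_{ij}/\sigma_{ij}$. If $\sigma_{ij}=0$, then $b_j=0$.

We check that the bets are fair. Let $W=\{\theta:|u_j(\theta)|\le1\}$. The quadratic
$$z\mapsto\mathbb E\big[\sigma_{ij}^2(\theta-z)^2t^{-2}\,\mathbf 1_W+\mathbf 1_{W^c}\big]$$
dominates the objective in Step 1 and equals it at $z_j$. It is therefore minimized at $z_j$, which gives
$$\mathbb E_{\theta\sim\pi_j}\psi(u_j(\theta))=0.\tag{3}$$
So $b_j$ has mean zero under $\pi_j$. Since $|b_j|\le1/2$, each $\pi_j$ remains a probability distribution, and all its weights are at least $e^{-L}$.

Halving $t$ multiplies $X$ by at most $4$. Hence
$$t>4\kappa^2\quad\Longrightarrow\quad X>1/(4\kappa^2).\tag{4}$$

Step 1 tries $O(L)$ scales. Each minimum is found by trying the $O(|V|^2)$ intervals $W$ with prefix sums. The pass thus takes $O(MN|V|^2L)$ arithmetic operations.

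### B. Targets from Multiple Categories

As in [1], categories with different powers or decay laws receive one column for each pair of a cell and a category. The envelope is arbitrary, so all results below apply whenever the enlarged matrix is smooth. This holds, for example, when its fading coefficients are independent with bounded densities.

### C. Performance Analysis

Suppose for now that $s\in V^N$. We track the potential
$$\Phi(\pi)=\sum_j\log\frac1{\pi_j(s_j)}\ge0.$$
Fix a state $\pi$ and an unused sensor $i$. Then $t$, $z$, $X$ and the vector $u=(u_j(s_j))_j$ are deterministic. Define
$$x=\kappa^2\,\xi_i\cdot u,\qquad Y=\sum_jf(u_j),\qquad F=\kappa^{-2}\,\mathbb Ef(x),$$
$$\gamma_i(\pi)=\mathbb E\sum_j\log(1+b_j(s_j)),$$
where the expectations are over $\xi_i$ and $w_i$. Thus $X$ measures the spread of $\pi$, $Y$ the distance of its center from $s$, and $F$ the prediction error. The expected gain $\gamma_i$ controls all three.

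*Lemma 5.1:* If $A$ is $\kappa$-smooth with $\kappa\ge L$, then for every state $\pi$ and every $s\in V^N$,
$$\gamma_i(\pi)\ge c\,(X+Y+F).$$

*Proof:* We have $\rho=x+\omega$, where $\omega\sim\mathcal N(0,\nu^2)$ is independent of $\xi_i$ and $\nu=\kappa^2/t\le1/4$. Put $D=\kappa\|u\|_2$. If $D>0$, smoothness shows that $x$ and $\rho$ have densities at most $1/D$.

Let $J=\sum_{j:|u_j|>1}\xi_{ij}u_j$, so that $\sum_j\xi_{ij}\psi(u_j)=x/\kappa^2-J$. We use $\log(1+b)\ge b-b^2$ for $|b|\le1/2$, and
$$b_j(s_j)^2\le2\eta^2f(u_j)+2\beta^2\big(f(u_j)+X_j\big).$$
Summing over $j$ gives
$$\gamma_i\ge\frac{\eta}{\kappa^2}\mathbb E[xg(\rho)]-\eta\,\mathbb E|Jg(\rho)|+\beta(Y-X)\,\mathbb E\chi-2\eta^2Y-2\beta^2(X+Y).\tag{5}$$

We first show that the leading term is at least $\eta F/64$. Condition on $x$, and by symmetry take $x>0$. Pairing $\rho$ with $-\rho$ in the Gaussian integral gives
$$\mathbb E_\omega g(\rho)=\mathbb E_\omega\Big[g(\rho)\big(1-e^{-2\rho x/\nu^2}\big)\mathbf 1\{\rho>0\}\Big].$$
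The integrand is nonnegative. The event $\nu\le\omega\le2\nu$ has probability at least $1/8$, and on it the second factor is at least $\frac12\min\{1,x/\nu\}$. On the same event, $g(\rho)\ge\frac14\max\{x,\nu\}$ if $x\le1$, and $g(\rho)\ge1/(2x)$ if $x>1$. In both cases $x\,\mathbb E_\omega g(\rho)\ge f(x)/64$, as claimed.

*Case 1: $Y\ge64/\kappa^2$.* Here $D\ge\kappa\sqrt Y\ge8$, so $\Pr\{|\rho|\le1\}\le1/4$ and $\mathbb E\chi\ge1/2$. Also $X\le Y/64$. The third term of (5) is therefore at least $\beta Y/4$.

The second term is the loss incurred when a few large errors cancel many small ones and mislead the first bet. It vanishes unless some $|u_j|>1$. In that case $Y\ge1$ and there are at most $Y$ such indices, so
$$|J|\le\sqrt Y\,\|u\|_2\le YD/\kappa.$$
The density bound gives
$$\mathbb E|g(\rho)|\le\frac2D\int_0^Dg+\frac1D=\frac{2+2\log D}{D}.$$
Since $D\le\sqrt NB^2$, we have $2+2\log D\le4L/C_0\le\beta\kappa$ for large $C_0$. Hence $\mathbb E|Jg(\rho)|\le\beta Y$, and (5) yields
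$$\gamma_i\ge\frac{\eta F}{64}+\beta Y\Big(\frac14-\eta-\frac1{16}-4\beta\Big)\ge\frac{\eta F}{64}+\frac{\beta Y}8.$$
This suffices because $X\le Y$.

*Case 2: $Y<64/\kappa^2$.* Now $Y<1$, so $J=0$ and $D^2=\kappa^2Y<64$. With probability at least $1/2$ we have $|x|\ge D/4$. Thus $\mathbb Ef(x)\ge\frac12f(D/4)\ge D^2/128$, that is,
$$Y\le128F.$$
Next,
$$\Pr\{|\rho|>1\}\le\Pr\{|\omega|>1/2\}+\Pr\{|x|>1/2\}\le\tfrac14+4\kappa^2F.$$
Since $X\le\kappa^{-2}$, it follows that $-X\,\mathbb E\chi\ge X/2-8F$. The terms of (5) that contain $Y$ total at least $-2\beta Y\ge-256\beta F$. Therefore
$$\gamma_i\ge\Big(\frac\eta{64}-264\beta\Big)F+\Big(\frac\beta2-2\beta^2\Big)X\ge\frac{\eta F}{128}+\frac{\beta X}4.$$
This suffices because $Y\le128F$. ■

Write $\Phi_\ell=\Phi(\pi^\ell)$, and let $i_\ell$ be the $\ell$-th sensor processed. Initially $\Phi_0\le kL+2N\mu$. Mixing adds at most $2N\mu$ per step, so
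$$\mathbb E[\Phi_{\ell+1}\mid\text{past},\,i_{\ell+1}]\le\Phi_\ell-\gamma_{i_{\ell+1}}(\pi^\ell)+2N\mu.\tag{6}$$
As $2(M+1)N\mu\le10^{-3}$, we obtain
$$\mathbb E\,\Phi_\ell\le2kL\ \text{ for all }\ell,\qquad\sum_{\ell=0}^{M-1}\mathbb E\,\gamma_{i_{\ell+1}}(\pi^\ell)\le2kL.\tag{7}$$
Let $R=\{i_n,\dots,i_M\}$. This is a uniformly random set of at least $M/2$ sensors, and none of them is used in $\pi^0,\dots,\pi^{n-1}$.

*Theorem 5.2 (estimation):* Let $A$ be $\kappa$-smooth with $\kappa\ge L$ and envelope bounded by $B$. Let $s\in[-B,B]^N$ be fixed and $k$-sparse. Run CWB with $V$ the multiples of $1/(M^2N^2B)$ in $[-B,B]$. Then
$$\mathbb E\|\hat y-As\|_2^2\le C\kappa^2kL^2.\tag{8}$$
Moreover, $\mathbb E\|\hat s\|_0\le C\kappa^2kL$ and
$$\mathbb E\sum_{i=1}^M\Big[f\big(a_i\cdot(\hat s-s)\big)+f\big(\tau_i(\hat s-s)/\kappa\big)\Big]\le C\kappa^2kL^2.\tag{9}$$

*Proof:* Assume first that $s\in V^N$.

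*Predictions.* For any state and any unused sensor,
$$\mathbb Ef\big(a_i\cdot(s-z)\big)+f\big(\tau_i(s-z)/\kappa\big)\le C\kappa^2\gamma_i(\pi).\tag{10}$$
If $t>4\kappa^2$, this follows from (4) and Lemma 5.1, because the left side is at most $2$. If $t=4\kappa^2$, then $a_i\cdot(s-z)=4x$ and $\tau_i(s-z)/\kappa=4\kappa\|u\|_2$. The left side is then at most $16\kappa^2(F+Y)$, and the lemma applies again. By (7),
$$\mathbb E\sum_if(p_i-a_i\cdot s)\le C\kappa^2kL.\tag{11}$$

*Sparsity.* Since $1-q\le\log(1/q)$, a sample from $\pi$ differs from $s$ in at most $\Phi(\pi)$ coordinates on average. By (7), each of the $r$ samples has at most $3kL$ nonzero entries in expectation.

*The estimate on unused sensors.* Let $h_i\in[0,1]$ be half of the $i$-th summand in (9). Given $\pi^T=\pi$ and an unused sensor $i$, we claim that
$$\mathbb Eh_i\le C\kappa^2\gamma_i(\pi).\tag{12}$$
By (4), only $t=4\kappa^2$ needs proof. The probability that some sample $\theta$ has a coordinate with $|u_j(\theta_j)|>1$ is at most $rX\le2\kappa^2X$. Outside this event, $\sigma_{ij}(\hat s_j-z_j)=t\bar\psi_j$, where $\bar\psi_j$ is the average of $\psi(u_j(\theta_j))$ over the samples.

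The $\bar\psi_j$ are independent of each other and of $\xi_i$. By (3), they have mean zero and variance at most $X_j/r$. So both $(t\sum_j\xi_{ij}\bar\psi_j)^2$ and $t^2\sum_j\bar\psi_j^2$ have mean at most $t^2X/r\le16\kappa^2X$. It follows that
$$\mathbb Ef\big(a_i\cdot(\hat s-z)\big)+\mathbb Ef\big(\tau_i(\hat s-z)/\kappa\big)\le C\kappa^2X.$$
Together with (10) and Lemma 5.1, this proves (12).

For $\ell<n$, the sensor $i_{\ell+1}$ is uniform on the unused sensors, which include $R$. Since $\gamma_i\ge0$, (7) gives $\mathbb E\sum_{i\in R}\gamma_i(\pi^T)\le4kL$. Thus
$$\mathbb E\sum_{i\in R}h_i\le C\kappa^2kL.\tag{13}$$

*The estimate on all sensors.* Give each tuple $\Theta=(\theta^1,\dots,\theta^r)\in(V^N)^r$ the weight $Q(\Theta)=\prod_l\pi^0(\theta^l)$. These weights sum to one. Let $h_i(\Theta)$ be the value of $h_i$ when the samples are $\Theta$. The set $R$ is independent of $A$, so (1) gives
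$$\mathbb E\sum_\Theta Q(\Theta)\exp\Big(\frac14\sum_{i=1}^Mh_i(\Theta)-\sum_{i\in R}h_i(\Theta)\Big)\le1.$$
Keep only the tuple actually drawn, and apply Jensen's inequality:
$$\frac14\,\mathbb E\sum_{i=1}^Mh_i\le\mathbb E\sum_{i\in R}h_i+\mathbb E\log\frac1{Q(\Theta)}.$$
We have $\log(1/\pi^0(\theta))\le L\|\theta\|_0+1$, so the last term is at most $r(3kL^2+1)$. With (13), this proves (9).

*Signals off the grid.* Round $s$ toward zero to $s'\in V^N$. Then $\|A(s-s')\|_2\le1/(MN)$, so the laws of $(A,y)$ under $s$ and $s'$ are within $1/(MN)$ in total variation. The sums in (9) and (11) are at most $2M$, and $\|\hat s\|_0\le N$. Their expectations therefore change by $O(1)$. Replacing $s'$ by $s$ inside the sums also costs $O(1)$, because $f$ is $2$-Lipschitz.

*Denoising.* If $|w_i|\le\sqrt L$, the interval that defines $\hat y_i$ contains $a_i\cdot s$. Otherwise $|\hat y_i-a_i\cdot s|\le2|w_i|$. Hence
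$$(\hat y_i-a_i\cdot s)^2\le4Lf(p_i-a_i\cdot s)+4w_i^2\,\mathbf 1\{|w_i|>\sqrt L\}.\tag{14}$$
The last terms have total expectation $O(1)$, so (8) follows from (11). ■

*Corollary 5.3 (arbitrary matrices):* Let $\bar A$ be any matrix with entries in $[-B,B]$, and let $0<\varepsilon\le1$. Put $a_{ij}=\bar a_{ij}(1+\varepsilon g_{ij})$, with independent standard Gaussian $g_{ij}$. There is an algorithm that receives only $A,y,\varepsilon,B$, uses $\mathrm{poly}(M,N,B,1/\varepsilon)$ arithmetic operations, and satisfies
$$\mathbb E\|\hat y-As\|_2^2\le CkL^4/\varepsilon^2$$
for each fixed $k$-sparse $s\in[-B,B]^N$. The same holds for every Gaussian matrix in Theorem 4.1.

*Proof:* Compute the envelope of Theorem 4.1. Apply Theorem 5.2 conditionally, with range $\lceil4\sqrt LB\rceil$ and $\kappa=CL/\varepsilon$. The larger range changes $L$ by a constant factor. If the envelope exceeds this range, set every $p_i=0$. By (14), the exceptional event of Theorem 4.1 contributes $O(1)$. ■

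We now turn to exact counting.

*Theorem 5.4 (counting):* Let $A$ be $\kappa$-smooth with $\kappa\ge L$ and envelope bounded by $B$. Put $\Lambda=C_1\kappa^2L^2$, where $C_1$ is a large absolute constant. Suppose that
$$H_\kappa(U)\ge\Lambda|U|\quad\text{whenever }|U|\le k.\tag{15}$$
Then for each fixed $k$-sparse $s\in\{0,\dots,m\}^N$, CWB with $V=\{0,\dots,m\}$ returns $s^*=s$ with probability at least $0.9$. It uses $O(MNm^2L)$ operations.

*Proof:* Put $q_j=1-\pi_j(s_j)$. Distinct counts differ by at least one, so for $\theta\ne s_j$,
$$f(\sigma_{ij}/t)\le2f(u_j(\theta))+2f(u_j(s_j)).$$
Averaging over $\theta$ and summing over $j$ gives $\sum_jq_jf(\sigma_{ij}/t)\le2(X+Y)$. If $t=4\kappa^2$, then $f(\sigma_{ij}/t)\ge f(\sigma_{ij}/\kappa)/(16\kappa^2)$. Otherwise (4) applies. In either case Lemma 5.1 yields
$$\gamma_i(\pi)\ge\frac c{\kappa^2}\min\Big\{1,\sum_jq_jf(\sigma_{ij}/\kappa)\Big\}.\tag{16}$$

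Call a set of sensors *rich* if, on its own, it satisfies (15) with $\Lambda/8$ in place of $\Lambda$. By (1) and Markov's inequality, $R$ fails to be rich with probability at most $\sum_{d\ge1}N^de^{-\Lambda d/8}\le0.01$.

Sum the minimum in (16) over a rich set of sensors. The result is a concave, nondecreasing function of $q$. It is at least $\Lambda|U|/8$ at the indicator vector of any $U$ with $|U|\le k$. These vectors are the vertices of $\{q\in[0,1]^N:\sum_jq_j\le k\}$. The sum is therefore at least $\frac\Lambda8\min\{k,\sum_jq_j\}$ for every $q\in[0,1]^N$. Also $\sum_jq_j\ge\Phi/(2L)$, because all weights are at least $e^{-L}$.

Let $E_\ell$ be the event that, at all times up to $\ell$, the unused sensors form a rich set and the potential is at most $100kL$. By (6), $\Phi_\ell+2N\mu(M-\ell)$ is a nonnegative supermartingale. The potential therefore exceeds $100kL$ with probability at most $0.02$, and $\Pr(E_{n-1})\ge0.97$.

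On $E_\ell$ we have $\min\{k,\sum_jq_j\}\ge\Phi_\ell/(100L)$. Averaging (6) over the next sensor gives
$$\mathbb E[\Phi_{\ell+1}\mid\text{past}]\le(1-\delta)\Phi_\ell+2N\mu,\qquad\delta=\frac{c\Lambda}{M\kappa^2L}.$$
Here $\delta<1$, since (15) forces $\Lambda\le M$. The events $E_\ell$ decrease, so iteration gives
$$\mathbb E[\Phi_n\mathbf 1_{E_{n-1}}]\le2kL\,e^{-\delta n}+10^{-3}\le0.002$$
for large $C_1$. With probability at least $0.9$ we thus have $\Phi_n<\log2$. Then $\pi_j^n(s_j)>1/2$ for every $j$, and $s^*=s$. ■

A condition of the same form is necessary, even with unlimited computation.

*Theorem 5.5 (converse):* Let $|a_{ij}|\le\sigma_{ij}\le B$. Suppose that some decoder, given $A$ and $y$, recovers each fixed $k$-sparse $s\in\{0,1\}^N$ with probability at least $0.9$. Then
$$H_1(U)\ge|U|/(2L)\quad\text{whenever }|U|\le k.$$

*Proof:* Let $U$ be nonempty, and let $s$ be uniform among the binary vectors supported in $U$. Given $A$, the variance of $a_i\cdot s$ is at most $\sum_{j\in U}\sigma_{ij}^2\le NB^2$. The Gaussian channel bound gives
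$$I(s;y\mid A)\le\frac12\sum_i\log\Big(1+\sum_{j\in U}\sigma_{ij}^2\Big)\le\frac L2H_1(U).$$
Fano's inequality gives $I(s;y\mid A)\ge0.9\,|U|\log2-0.33\ge|U|/4$. ■

The single number $\min_{1\le|U|\le k}H_1(U)/|U|$ therefore governs counting. Below $1/(2L)$, no decoder succeeds on every configuration. Above $C_1\kappa^4L^2$, CWB does.

## VI. Examples

### A. Sensors of Limited Range

Suppose that each $\sigma_{ij}$ is either zero or at least $\kappa$. Then $H_1(U)$ and $H_\kappa(U)$ both equal the number of sensors in range of $U$. Condition (15) becomes Hall's marriage condition for sets of at most $k$ cells, with $\Lambda$ sensors demanded per cell. The coverage regions may have any shape and any overlap.

### B. Power-Law Path Loss

Let the cells be the unit squares of a $\sqrt N\times\sqrt N$ field. Let $\sigma_{ij}=P(1+d_{ij})^{-\alpha}$, where $d_{ij}$ is the distance from sensor $i$ to the center of cell $j$. Assume $1\le P\le B$ and $\alpha>1$, and put
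$$M^*=\max\Big\{k,\ \min\big\{N,\ Nk^{1-1/\alpha}P^{-2/\alpha}\big\}\Big\}.$$
In this subsection, constants may depend on $\alpha$.

*Corollary 6.1:* Let the fading be $\kappa$-smooth, with $\kappa\ge L$. If $M\ge C\kappa^4L^2M^*$ sensors are placed independently and uniformly in the field, then (15) holds with probability at least $0.99$. If $M<cM^*/L$, then no placement and no decoder meet the requirement of Theorem 5.5.

*Proof:* Let $S(d)=\min\{N,\ d+(dP^2)^{1/\alpha}\}$. The ratio $S(d)/d$ is nonincreasing, and $M^*$ is within a constant factor of $kN/S(k)$.

Fix $U$ with $|U|=d\le k$, and consider the term of a random sensor in $H_1(U)$. It is at least $4^{-\alpha}$ if the sensor lies in a cell of $U$. By concavity, it is also at least $d^{-1}\sum_{j\in U}\min\{1,d\sigma_{ij}^2\}$. The $j$-th minimum is at least $4^{-\alpha}$ within distance $(dP^2)^{1/(2\alpha)}$ of the center of cell $j$. Hence
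$$\mathbb EH_1(U)\ge cMS(d)/N\ge cdM/M^*.$$
A Chernoff bound and a union bound show that, with probability $0.99$, every such $H_1(U)$ is at least half its mean. Now use $H_\kappa\ge H_1/\kappa^2$.

For the converse, cover at least $N/4$ cells with disjoint square blocks of side $\lfloor\sqrt k\rfloor$. Put $\varrho=\sqrt k+(kP^2)^{1/(2\alpha)}$. At most $C4^l\varrho^2/k$ blocks lie within distance $2^l\varrho$ of a given sensor. A block beyond that distance receives at most $4^{-\alpha l}$ from that sensor. Since $\alpha>1$ and there are $O(N/k)$ blocks, each sensor contributes at most $CS(k)/k$ to the sum of $H_1$ over the blocks. Theorem 5.5 requires this sum to be at least $N/(8L)$. Thus $M\ge cM^*/L$. ■

Up to factors polynomial in $\kappa$ and $L$, about $k$ sensors suffice exactly when $\max\{k,(kP^2)^{1/\alpha}\}$ is of order $N$ or more. For $k\ll N$, this means that a cluster of $k$ targets is audible across the whole field.

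## VII. Conclusion

A small random relative perturbation, known to the decoder, permits efficient sparse regression with error nearly linear in $k$ for every matrix of polynomial range. Under smooth fading, the same one-pass algorithm counts and locates targets whenever any decoder can, up to a factor $O(\kappa^4L^3)$ in the Hall-type condition.

The guarantees hold for each fixed signal, and we do not prove them for all signals at once. The bound for the sparse estimate truncates the error at each sensor, and the untruncated bound is for the denoised readings. The constants are far too large for practical use. We leave open the best dependence on $\varepsilon$, and whether the density assumption can be dropped for an arbitrary underlying matrix.
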